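# Optimal Twists of Block Particle Filters: How Many Distinguished Children Does a Block Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twisted particle filter draws one distinguished child per generation from a tilted law, and the best tilt makes its likelihood estimate exact. Twisted block particle filters keep this design, with one distinguished child per block. We study what one child, or any prescribed number, can achieve when blocks interact. Under weak dependence, the zero-variance twist uses a random number of children per block. This number has geometric tails, uniformly in the particle count $N$, the number of blocks $|\mathcal K|$ and the horizon $T$. Now allow at most $k$ children per block at resampling and at propagation. If the dependence is weak enough for that $k$, the optimal log relative second moment is $O(T|\mathcal K|/N^{k+1})$, and a ring model shows that this order is sharp. The particle requirement therefore falls from $T|\mathcal K|$ to $(T|\mathcal K|)^{1/(k+1)}$. Strong dependence can change the answer completely. In a uniformly mixing model with five sites, the variance growth rate stays bounded away from zero as $N\to\infty$ unless a positive fraction of the children may be distinguished.

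## 1 Introduction

Particle filters supply the likelihood estimates used in particle Markov chain Monte Carlo [2], whose performance depends on their relative variance. Under mixing assumptions, the logarithm of the relative second moment is $O(T/N)$ [6]. The constant in this bound is typically exponential in the state dimension.

*Localization* addresses the dimension. The block particle filter (BPF) weights and resamples each spatial block separately. Under weak dependence its local errors are bounded uniformly in time and dimension [16], and related guarantees hold for smoothing and parameter learning [8, 15].

*Twisting* addresses the variance by changing the law of the whole particle system. Whiteley and Lee [17] found that the optimal change has a very simple form: one child per generation is tilted, and the other $N-1$ are drawn as usual. With the ideal guide, the finite-horizon estimate has zero variance [1, Theorem 2]. Ning [14] recently introduced the twisted block particle filter (TBPF), which tilts one child per block at resampling and preserves the expected BPF normalizer exactly.

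One child suffices for the ordinary filter because its expected future likelihood is a linear function of the empirical measure. Blocking destroys this linearity, since one block now supplies parents to several others. We therefore ask: *how many distinguished children does a block need, and how much variance does each additional child remove?*

Our contributions are as follows.

- **The structure of the zero-variance twist.** Under weak dependence it needs only a random number of children per block, with uniformly geometric tails (Theorem 1).
- **One power of $N$ per child.** With $k$ children and sufficiently weak dependence, the variance rate per block and time step is $O(N^{-k-1})$. Guides of logarithmic range attain this rate (Theorem 2).
- **A matching lower bound.** On a ring, no $k$-child twist does better. For fixed $k$, the bounds have the same order in $N$, $T$, dimension and coupling strength (Theorem 4).
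- **An obstruction at strong coupling.** At a fixed horizon, boundedly many children give any polynomial rate (Proposition 3). Over long horizons, order $N$ children can be necessary just to make the variance growth rate vanish (Theorem 5).

## 2 Model and Multi-Child Twisting

### 2.1 Baseline block filter

We use the model of [14], with standard Borel state spaces and fixed observations. The sites are partitioned into blocks $K\in\mathcal K$. The initial law, transitions and likelihoods factorize as
$$\pi_0=\bigotimes_K\pi_0^K,\qquad f_t(x,dz)=\prod_K f_t^K(x,dz^K),\qquad g_t(z)=\prod_K g_t^K(z^K).$$
The kernel $f_t^K(x,\cdot)$ depends on $x$ only through the blocks in a set $\partial K\subseteq\mathcal K$. We assume throughout:

**(A)** There are $\kappa\in(0,1)$ and an integer $\Delta\ge1$ such that $\kappa\le g_t^K\le1$, $|\partial K|\le\Delta$, and each block lies in at most $\Delta$ of the sets $\partial K$.

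Multiplying $g_t^K$ by a constant affects none of our results, so the upper bound $1$ is only a normalization.

BPF draws $X_0^1,\dots,X_0^N$ independently from $\pi_0$. At time $t$ it draws the pool $Z_t^i\sim f_t(X_{t-1}^i,\cdot)$ and forms
$$a_t^K=\frac1N\sum_i g_t^K(Z_t^{i,K}),\qquad \nu_t^K=\frac1{Na_t^K}\sum_i g_t^K(Z_t^{i,K})\,\delta_{Z_t^{i,K}}.$$
It then draws the offspring $X_t^{i,K}\sim\nu_t^K$ independently over $i$ and $K$. We write $\mathbb P_B$ for the law of the run and $\widehat Z^B=\prod_{t=1}^T\prod_Ka_t^K$ for its normalizer. As in [14], the quantity to be estimated is $\mathbb E_B\widehat Z^B$.

### 2.2 Several distinguished children per block

A *cell* is the restriction of one particle array to one block. It is either a *pool cell* $Z_t^{1:N,K}$ with $1\le t\le T$, or an *offspring cell* $X_t^{1:N,K}$ with $0\le t<T$. We generate the $2T|\mathcal K|$ cells chronologically, taking the blocks of each array in any fixed order. Let $\mathcal F_{c-}$ and $\mathcal F_c$ denote the history before and through cell $c$.

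Under $\mathbb P_B$, given $\mathcal F_{c-}$, the entries $\xi=(\xi^1,\dots,\xi^N)$ of $c$ have a product law $M_c=\bigotimes_iM_c^i$. A *twist* $\mathbb Q$ replaces each $M_c$ by $\lambda_cM_c$, where
$$\lambda_c(\xi)=\sum_{I\subseteq\{1,\dots,N\}}\Psi_I(\xi^I)>0,\qquad \Psi_I\ge0,\qquad M_c(\lambda_c)=1.\tag{1}$$
The guides $\Psi_I$ may depend on $\mathcal F_{c-}$, on $N$ and on all the observations.

**Algorithm 1 (multi-child TBPF).** For each cell $c$ in turn:

1. Draw the set $I$ of distinguished labels with probability $M_c(\Psi_I)$.
2. Draw the distinguished children $\xi^I$ from the law proportional to $\Psi_I\bigotimes_{i\in I}M_c^i$.
3. Draw every other $\xi^i$ independently from $M_c^i$.

Return $\widehat Z^{\mathbb Q}=\widehat Z^B\prod_c\lambda_c^{-1}$.

Since $d\mathbb Q/d\mathbb P_B=\prod_c\lambda_c$, the output has mean $\mathbb E_B\widehat Z^B$. We call (1) a *$k$-child density* if $\Psi_I=0$ whenever $|I|>k$. A *$k$-child twist* uses such a density in every cell. The TBPF of [14] is a one-child twist with $\lambda_c=1$ in all pool cells. Define
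$$\Upsilon(\mathbb Q)=\log\frac{\mathbb E_{\mathbb Q}[(\widehat Z^{\mathbb Q})^2]}{(\mathbb E_B\widehat Z^B)^2},\qquad \Upsilon_k=\inf\{\Upsilon(\mathbb Q):\mathbb Q\text{ is a }k\text{-child twist}\}.$$
The relative variance is $e^{\Upsilon(\mathbb Q)}-1$. It vanishes only for the size-biased law $\mathbb P_*=\widehat Z^B\,\mathbb P_B/\mathbb E_B\widehat Z^B$, whose cell densities are
$$\lambda_c^*=\frac{\mathbb E_B[\widehat Z^B\mid\mathcal F_c]}{\mathbb E_B[\widehat Z^B\mid\mathcal F_{c-}]}.$$
Trivially $\Upsilon_N=0$. With a single block, each $\lambda_c^*$ is a sum of nonnegative functions of one entry, so $\Upsilon_1=0$. This is the result of [1, 17].

## 3 Zero-Variance Structure and Variance Rates

Our uniform results use a weak-dependence condition with parameter $\epsilon\in(0,1]$.

**(W)** There are probability measures $\omega_t^K$ such that $f_t^K(x,\cdot)\ge(1-\epsilon)\,\omega_t^K$ for all $t$, $K$ and $x$.

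In Theorems 1 and 2, the constants $\epsilon_0>0$ and $C<\infty$ depend only on $\kappa$ and $\Delta$.

**Theorem 1 (Zero variance with few children).** *Assume (W) with $\epsilon\le\epsilon_0$. Then Algorithm 1 can sample $\mathbb P_*$ in such a way that, in every cell and for every past,*
$$\mathbb P(|I|\ge j\mid\mathcal F_{c-})\le C\epsilon^2(1-\kappa/2)^j\qquad(j\ge2).$$

To describe the range of a guide, call each pair $(t,K)$ a *node*. The *space–time graph* joins $(t,K)$ to $(t-1,K')$ for every $K'\in\partial K$.

**Theorem 2 (One power of $N$ per child).** *Assume (W) with $\epsilon\le\epsilon_0$, and let $1\le r\le k<N$. If $\epsilon\le C^{-r}$ or $k\ge Cr$, then*
$$\Upsilon_k\le C^r\epsilon^4\,T|\mathcal K|\binom N{r+1}^{-1}.\tag{2}$$
*For each integer $L\ge1$, there is also a $k$-child twist that satisfies this bound with $CT|\mathcal K|4^{-L}$ added, and whose guides are local: the guides of a cell use only the model, observations and particles within distance $2L$ of its node.*

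Take $r=k$. For sufficiently weak dependence, $N$ of order $(T|\mathcal K|)^{1/(k+1)}$ then gives bounded relative variance, with guides of range $O(k\log N)$. Even one child lowers the particle requirement to $\sqrt{T|\mathcal K|}$. For any fixed $\epsilon\le\epsilon_0$, the exponent of $N$ grows at least linearly in $k$.

At a fixed horizon, weak dependence is unnecessary.

**Proposition 3 (Fixed horizon, arbitrary coupling).** *Fix $T$ and any model satisfying (A). For every $r\ge1$ there is a $k$ such that $\Upsilon_k=O(N^{-r-1})$ as $N\to\infty$.*

Appendix C proves these three results.

## 4 Lower Bounds in Two Explicit Models

Both models have spins in $\{-1,1\}$, one site per block, and a uniform initial law.

### 4.1 A weakly coupled ring

Place an even number $d\ge4$ of sites on a ring, and give each site the likelihood $g(z)=1+z/2$. At each step the even sites are redrawn uniformly. The odd sites move according to
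$$f^v(x,z)=\tfrac12\Big\{1+\epsilon z\,\frac{x^{v-1}+x^{v+1}}2\Big\}.$$
After rescaling $g$, conditions (A) and (W) hold with $\kappa=1/3$ and $\Delta=2$.

**Theorem 4 (Sharpness).** *In this model, for all $0<\epsilon\le1$ and $1\le k<N$,*
$$\Upsilon_k\ge10^{-4}\,60^{-k-1}\,\epsilon^4\,(T-1)\,d\,\binom N{k+1}^{-1}.$$

For fixed $k$, sufficiently small $\epsilon$ and $T\ge2$, Theorems 2 and 4 together give
$$\Upsilon_k\asymp\frac{\epsilon^4\,Td}{N^{k+1}}.$$
Moreover, no cap $k<N$ gives zero variance, however weak the coupling. The random number of children in Theorem 1 therefore cannot be replaced by a bounded one.

Propagation has to be twisted to obtain these rates. In the same model, every twist that leaves the pool cells unchanged has $\Upsilon(\mathbb Q)\ge(1-\epsilon^2)Td/(36N)$. This includes BPF and the TBPF of [14]. Appendix D proves both lower bounds.

### 4.2 A strongly coupled majority model

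Take five sites and $\rho\in(0,1)$. Each site becomes a noisy copy of the majority of the first three:
$$f^v(x,z)=\tfrac12\{1+\rho z\operatorname{maj}(x^1,x^2,x^3)\}.$$
The likelihoods are $g^1=g^2=g^3=1$, $g^4(z)=1+\rho z$ and $g^5(z)=1-\rho z$.

**Theorem 5 (A positive fraction can be necessary).** *There are $\rho\in(0,1)$, $\theta>0$ and $N_0$ such that, for all $N\ge N_0$ and $k\le\theta N$,*
$$\liminf_{T\to\infty}\frac{\Upsilon_k}{T}\ge\theta.$$

The proof is in Appendix E. All transition probabilities and likelihoods in this model are strictly positive. The ordinary particle filter therefore has growth rate $O(1/N)$ without twisting [6; 17, (1.16)], and zero with one child. The obstruction is created by blocking.

The cause is an unstable fixed point of the block recursion at which the likelihood is high. The optimal law keeps the particles near this point by *narrowing* their sampling fluctuations. A small fraction of distinguished children can shift the fluctuations of the others, but cannot narrow them appreciably.

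## 5 Discussion

The number of distinguished children needed for zero variance reflects how the blocks interact. It is one for a single block, it has geometric tails under weak dependence, and it can be of order $N$ when the block recursion is unstable.

The results have three limitations.

- They concern $\mathbb E_B\widehat Z^B$ and do not remove the blocking bias.
- Like the ideal guide of [17], our guides are conditional expectations. We prove that local ones suffice, but we do not bound the cost of computing them.
- The threshold $\epsilon_0$ depends on $\kappa$, and hence on the block size. In this respect (W) is more restrictive than the mixing condition of [16].

Theorem 5 shows that mixing of the signal alone cannot replace (W). We do not know whether uniform stability of the deterministic block recursion can.

## Guide to the appendices

Appendix A discusses related work and the origin of our tools. Appendix B reduces the problem to a single cell. Appendix C proves the upper bounds, and Appendices D and E prove the lower bounds.

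## A Methodological context and related literature

**Twisted filters.** The optimality results of [1, 17] rest on the linearity of the unnormalized filter and concern a single block. For interacting blocks, [14] proves preservation of the mean, a second-moment bound for the correction, fixed-horizon consistency, and conditional criteria for a guide to reduce variance. It does not identify the best attainable variance. We know of no earlier result relating that variance to the number of distinguished children.

**Spines and mean-field importance sampling.** Representing a size-biased law by a distinguished line of descent is classical [13]. There are versions with several spines [9] and for interacting populations [3]. In those works the number of spines is fixed in advance, whereas here it is random and has to be controlled uniformly in space and time. Bezemek and Heldman [5] obtain vanishing relative error for mean-field diffusions at a fixed horizon, using a control that acts on every particle.

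**Tools.** Our backward exploration of possible parents follows the ancestral selection graph [11] and information percolation [12]. We combine it with a Peierls estimate to handle the size-biasing. The locality proof exchanges two independent copies on a cluster, as in [4]. The truncation uses the Hoeffding decomposition in the form given in [7]. That an unstable invariant set can determine a small-noise principal eigenvalue is due to Kifer [10], and this motivates the majority model. The estimates we need from these ideas are proved below.

## B Reduction to a single cell

For a twist $\mathbb Q$, put $\chi_c=M_c[(\lambda_c^*-\lambda_c)^2/\lambda_c]$.

**Lemma B.1.** *Suppose that constants $\underline\chi_c,\overline\chi_c\in[0,\infty]$ satisfy $\underline\chi_c\le\chi_c\le\overline\chi_c$ for every past. Then*
$$\sum_c\log(1+\underline\chi_c)\le\Upsilon(\mathbb Q)\le\sum_c\overline\chi_c.$$

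*Proof.* We have $\widehat Z^{\mathbb Q}/\mathbb E_B\widehat Z^B=d\mathbb P_*/d\mathbb Q=\prod_c\lambda_c^*/\lambda_c$. Hence $e^{\Upsilon(\mathbb Q)}=\mathbb E_*\prod_c\lambda_c^*/\lambda_c$. Also
$$\mathbb E_*[\lambda_c^*/\lambda_c\mid\mathcal F_{c-}]=M_c[(\lambda_c^*)^2/\lambda_c]=1+\chi_c.$$
Integrate out the cells from last to first. ∎

Discarding the terms of (1) with $|I|>k$ would change the low-order part of the density. The next lemma projects those terms instead, and checks that the result can still be sampled with $k$ children.

**Lemma B.2 (Truncation).** *Let $M$ be a product law on $N$ entries, and let $\lambda^*=\sum_I\Psi_I(\xi^I)$ be a probability density with all $\Psi_I\ge0$. Suppose that, for some $p_0,w>0$ and $R\in(1,2]$,*
$$\Psi_\emptyset\ge p_0,\qquad \|\Psi_I\|_\infty\le wR^{-|I|}\binom N{|I|}^{-1}\quad(|I|\ge2).\tag{B.1}$$
*Put $\sigma=\sqrt R-1$. If $1\le r\le k<N$ and*
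$$wR^{-k/2}(2/\sigma)^{r+1}\le p_0/2,\tag{B.2}$$
*then there is a $k$-child density $\lambda\ge p_0/2$ with*
$$M[(\lambda^*-\lambda)^2]\le w^2\sigma^{-2r-4}\binom N{r+1}^{-1}.$$

*Proof.* Let $E_i$ integrate out entry $i$, and set
$$\nabla_J=\prod_{i\in J}(1-E_i),\qquad \Pi_J=\nabla_J\prod_{i\notin J}E_i.$$
The $\Pi_J$ are mutually orthogonal projections on $L^2(M)$ that sum to the identity, and $\nabla_J=\sum_{J'\supseteq J}\Pi_{J'}$. Define
$$\Theta=\sum_{|I|>k}\Psi_I,\qquad \lambda=\sum_{|I|\le k}\Psi_I+\sum_{|J|\le r}\Pi_J\Theta.$$
Then $M(\lambda)=1$.

Let $e_i=w\sum_{j>k}\binom jiR^{-j}$. Since $\binom ji\sigma^i\le(1+\sigma)^j=R^{j/2}$, we have $e_i\le w\sigma^{-i-1}R^{-k/2}$.

Both $\nabla_J$ and $\Pi_J$ annihilate $\Psi_I$ unless $J\subseteq I$. For $|J|=i$, the identity $\binom{N-i}{j-i}/\binom Nj=\binom ji/\binom Ni$ and (B.1) give
$$\sum_{I\supseteq J,\ |I|>k}\|\Psi_I\|_\infty\le e_i\binom Ni^{-1}.$$
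Therefore
$$\|\Pi_J\Theta\|_\infty\le2^ie_i\binom Ni^{-1},\qquad \|\nabla_J\Theta\|_2\le e_i\binom Ni^{-1}.$$

For each $J$ with $1\le|J|=i\le r$, add the constant $2^ie_i/\binom Ni$ to $\Pi_J\Theta$. The result is a nonnegative function of $\xi^J$. By (B.2), the total added is $\sum_{i=1}^r2^ie_i\le p_0/2$, and we subtract it from $\Psi_\emptyset$. Since $\Pi_\emptyset\Theta\ge0$, this exhibits $\lambda$ as a $k$-child density with $\lambda\ge p_0/2$.

Finally,
$$\|\lambda^*-\lambda\|_2^2=\sum_{|J|>r}\|\Pi_J\Theta\|_2^2\le\sum_{|J|=r+1}\|\nabla_J\Theta\|_2^2\le e_{r+1}^2\binom N{r+1}^{-1},$$
and $e_{r+1}\le w\sigma^{-r-2}$. ∎

## C The ancestral graph and the upper bounds

Set
$$R=\frac1{1-\kappa/2},\qquad b=(\Delta+1)^4\Big(\frac2\kappa\Big)^{2(\Delta+1)},\qquad u=\frac{\kappa}{2^{\Delta+1}\epsilon},\qquad \delta=\frac{3b}u.$$
Define $\epsilon_0=\kappa/(2^{\Delta+3}b^2)$. For $\epsilon\le\epsilon_0$ we then have $u\ge4b^2$ and $\delta\le\kappa/4$. We will also use the identity $1-(1-\kappa)R=\kappa R/2$. Lemmas C.1–C.3 assume (W) with $\epsilon\le\epsilon_0$.

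### C.1 A dependency graph that ignores particle values

By (W), we can write $f_t^K=(1-\epsilon)\omega_t^K+\epsilon\bar f_t^K$ with $\bar f_t^K$ a Markov kernel. We realize BPF by giving each entry its own independent noise.

- A pool entry $Z_t^{i,K}$ is *open* with probability $\epsilon$. If it is not open, it is drawn from $\omega_t^K$. If it is open, it is drawn from $\bar f_t^K(X_{t-1}^i,\cdot)$, and we say that it *reads* the entries $X_{t-1}^{i,K'}$ with $K'\in\partial K$.
- An offspring entry $X_t^{i,K}$ with $t\ge1$ draws independent uniform labels $i_1,i_2,\dots$ and uniform variables $U_1,U_2,\dots$ on $[0,1]$. It copies $Z_t^{i_n,K}$ for the first $n$ with $U_n\le g_t^K(Z_t^{i_n,K})$, which gives the law $\nu_t^K$. It *reads* all candidates up to and including the first one with $U_n\le\kappa$.
- Entries at time $0$ read nothing.

The value of an entry is a function of its noise and of the entries it reads. Which entries it reads depends on its noise alone.

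At each node $s=(t,K)$ with $t\ge1$, choose one pool entry uniformly and independently, and call it the *probe* of $s$. Let $\gamma_s\in[\kappa,1]$ be the value of $g_t^K$ at the probe. Averaging over the choice of probes turns $\prod_s\gamma_s$ into $\widehat Z^B$.

Fix a cell $c$, and let $o$ be its node. If $o$ is at time $T$, give it a dummy offspring cell that nothing reads. Declare the following cells *frozen*: all cells up to and including $c$, and the offspring cell of $o$. The remaining cells are *free*.

Give the offspring cell of $o$ the value $x=(x^1,\dots,x^N)$, and give the other frozen cells arbitrary fixed values. Generate the free cells from their noise, and put
$$H(x)=\mathbb E[\Gamma],\qquad \Gamma=\prod_{s:\ \text{the pool cell of }s\text{ is free}}\gamma_s.$$
Free entries do not read the pool cell of $o$. That cell affects $\widehat Z^B$ only through its own factor and its offspring. Hence $\lambda_c^*=W/M_c(W)$, where
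$$W(\xi)=\begin{cases}H(\xi)&\text{if }c\text{ is an offspring cell},\\ a(\xi)\,\nu_\xi^{\otimes N}(H)&\text{if }c\text{ is a pool cell}.\end{cases}\tag{C.1}$$
Here $a(\xi)$ and $\nu_\xi$ are the likelihood average and the weighted law of the pool $\xi$.

### C.2 A uniform positive expansion

**Lemma C.1.** *For any frozen values, $H(x)=\sum_IH_I(x^I)$ with $H_I\ge0$ and*
$$\|H_I\|_\infty\le\delta^{|I|}\binom N{|I|}^{-1}\inf H\qquad(I\ne\emptyset).$$

*Proof.* **Step 1. Exploration.** Start from the probes of the free pool cells and follow the relation "reads", stopping at frozen entries. Call the entries reached *visited*. Let $\mathbf I$ be the set of visited labels in the offspring cell of $o$, and put
$$H_I(x)=\mathbb E[\Gamma;\ \mathbf I=I].$$
The exploration does not depend on values, and $\Gamma$ depends only on visited entries. So $H_I$ is a nonnegative function of $x^I$.

**Step 2. The cluster of $o$.** For $s=(t,K)$, let $B(s)$ consist of $s$ and, if $t\ge1$, the nodes $(t-1,K')$ with $K'\in\partial K$. Call two nodes *linked* if their sets $B(\cdot)$ intersect. By (A), each node is linked to at most $(\Delta+1)^2$ nodes.

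A node is *active* if it contains a pool entry that is free, visited and open. The node $o$ is never active. The exploration changes node only by moving from an active node $s$ into $B(s)$.

Let $\mathcal C$ be the set of active nodes joined to $o$ by a chain of linked active nodes. For a possible value $A$ of $\mathcal C$, put $S=S(A)=\bigcup_{s\in A\cup\{o\}}B(s)$, and define two events:

- $E_A$: the exploration from the probes in $S$ activates exactly the nodes of $A$.
- $F_A$: the exploration from the other probes activates no node $s$ with $B(s)\cap S\ne\emptyset$.

Clearly $E_A\cap F_A\subseteq\{\mathcal C=A\}$. Conversely, suppose that $\mathcal C=A$. Then every active $s\notin A$ has $B(s)\cap S=\emptyset$, so no exploration path enters or leaves $S$. Thus $\{\mathcal C=A\}=E_A\cap F_A$.

The first exploration stays in $S$ until it activates a node outside $A$. The second stays outside $S$ until it violates $F_A$. So $E_A$ depends only on the noise and probes in $S$, and $F_A$ only on those outside $S$.

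Split $\Gamma=\Gamma_S\Gamma_{S^c}$ according to the nodes of the probes. On $E_A$, the factor $\Gamma_S$ and the labels reached at $o$ are determined inside $S$. On $F_A$, the factor $\Gamma_{S^c}$ is determined outside $S$, and in particular does not depend on $x$. Since $\Gamma_S\ge\kappa^{|S|}$ for every $x$,
$$\mathbb E[\Gamma_{S^c};F_A]\le\kappa^{-|S|}\inf H.\tag{C.2}$$

The law of the exploration is invariant under a common permutation of the labels in all cells. Using this, independence and $\Gamma_S\le1$, we obtain for $|I|=j$
$$\binom Nj\|H_I\|_\infty\le\inf H\sum_A\kappa^{-|S(A)|}\,\mathbb P(E_A,\ |\mathbf I_S|=j).\tag{C.3}$$
Here $\mathbf I_S$ is the set of labels at $o$ reached from the probes in $S$.

**Step 3. A branching bound.** Let $O$ be the number of free open entries visited from the probes in $S$. Reveal the noise of each entry at its first visit, and ignore repeated visits. Then $O$ is stochastically dominated by the number of open individuals in a Galton–Watson forest with $|S|$ roots. In this forest each individual is open with probability $\epsilon$. Only open individuals reproduce, and their number of children is a sum of $\Delta$ independent geometric variables with parameter $\kappa$.

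The geometric generating function $\mathsf g(z)=\kappa z/(1-(1-\kappa)z)$ satisfies $\mathsf g(R)=2$. Let $\phi_n$ be the expectation of $u$ raised to the number of open individuals in the first $n$ generations of one tree. Then $\phi_0=1$ and
$$\phi_{n+1}=1-\epsilon+\epsilon u\,\mathsf g(\phi_n)^\Delta.$$
If $\phi_n\le R$, then $\phi_{n+1}\le1+\kappa/2\le R$. By induction,
$$\mathbb E\,u^O\le R^{|S|}\le2^{|S|}.\tag{C.4}$$

**Step 4. Summation over clusters.** Let $j\ge1$. On the event in (C.3), $A$ is nonempty and $O\ge\max(|A|,j)$. Indeed, each node of $A$ contains a visited open entry, and each label of $\mathbf I_S$ is read by an open entry with that label.

There are at most $(\Delta+1)^{4n}$ possible sets $A$ of size $n$, because a walk of $2n$ steps from $o$ traverses a spanning tree of $A\cup\{o\}$. For $n\ge1$, each such set has $|S(A)|\le2(\Delta+1)n$. Hence
$$\sum_{|A|=n}(2/\kappa)^{|S(A)|}\le b^n.\tag{C.5}$$
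Markov's inequality, (C.4) and (C.5) bound the sum in (C.3) by
$$\sum_{n\ge1}b^nu^{-\max(n,j)}\le3(b/u)^j\le\delta^j.\qquad∎$$

**Lemma C.2.** *For any frozen values, $W/M_c(W)$ is at most $4/(3\kappa)$. It has a representation (1) that satisfies (B.1) with $p_0=\kappa/2$ and $w=8\delta^2/\kappa^3$.*

*Proof.* Rescale so that $\inf H=1$. Since $\delta\le1/4$, Lemma C.1 gives $2/3\le H_\emptyset\le1$ and $H\le4/3$. Thus $\kappa\le W\le4/3$. It therefore suffices to write $W=\sum_IW_I(\xi^I)$ with
$$W_I\ge0,\qquad W_\emptyset\ge\frac{2\kappa}3,\qquad \binom Nj\|W_I\|_\infty\le\frac{8\delta^2}{\kappa^2}R^{-j}\quad(j=|I|\ge2).\tag{C.6}$$

For an offspring cell, take $W_I=H_I$ and use $\delta^j\le4\delta^2R^{-j}$.

For a pool cell, let $q=N^{-1}\sum_i\delta_{\xi^i}$ be its empirical measure and $g$ its likelihood. Regard each $H_I$ with $|I|=j$ as a function of $j$ variables, and let $\bar H_j$ be the sum of these functions. Then $0\le\bar H_j\le\delta^j$, and (C.1) becomes
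$$W=q\big(g(H_\emptyset+\bar H_1)\big)+\sum_{j\ge2}q(g)^{1-j}\,q^{\otimes j}(g^{\otimes j}\bar H_j).$$

Expand each factor $1/q(g)$ as $\sum_{m\ge0}[q(1-g)]^m$, where $0\le1-g\le1-\kappa$. This gives $W=\sum_{n\ge1}q^{\otimes n}(\Phi_n)$ with $\Phi_n\ge0$ and $\Phi_1\ge2\kappa/3$. Moreover,
$$\sum_{n\ge2}R^n\|\Phi_n\|_\infty\le\sum_{j\ge2}(R\delta)^j(\kappa R/2)^{1-j}\le\sum_{j\ge2}(2\delta/\kappa)^j\le\frac{8\delta^2}{\kappa^2}.$$

Remove the constant $2\kappa/3$ from $\Phi_1$ and call it $W_\emptyset$. Write each $q^{\otimes n}(\Phi_n)$ as an average over $n$-tuples of labels. Let $W_I$ collect the tuples whose set of labels is exactly $I$. For $|I|=j$, there are no such tuples when $n<j$, and by symmetry they form a fraction at most $1/\binom Nj$ otherwise. So $\binom Nj\|W_I\|_\infty\le\sum_{n\ge j}\|\Phi_n\|_\infty$, which gives (C.6). ∎

### C.3 Locality

**Lemma C.3.** *Consider a second system with the same state spaces, the same $N$, $T$, $\kappa$, $\epsilon$, and the same sets $\partial K$. Suppose that its initial laws, kernels, measures $\omega_t^K$, likelihoods and frozen values agree with those of the first within distance $2L$ of $o$, where $L\ge1$. Define $H'$ and $W'$ for this system, and put $\lambda_c'=W'/M_c(W')$. Then*
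$$|\lambda_c^*-\lambda_c'|\le\frac{4}{3\kappa}\,2^{-L}.$$

*Proof.* Run the two systems independently, with values $x$ and $y$ in the offspring cell of $o$. Call a node active if it is active in either system, and define $\mathcal C$, $E_A$ and $F_A$ accordingly. As in Step 2 above,
$$H(x)H'(y)=\sum_A\mathbb E[\Gamma_S(x)\Gamma_S'(y);E_A]\ \mathbb E[\Gamma_{S^c}\Gamma'_{S^c};F_A].$$
The second factor does not depend on $(x,y)$.

If $|A|<L$, then $S(A)$ lies within distance $2L$ of $o$, where the two systems agree. Exchanging their noise and probes in $S$ shows that the first factor is symmetric in $(x,y)$.

For the remaining terms, apply (C.2) and (C.4) to each system and then use (C.5). These terms sum to at most
$$\inf H\,\inf H'\sum_{n\ge L}b^{2n}u^{-n}\le2^{-L}\inf H\,\inf H'.$$
Hence $H(x)H'(y)\le(1+2^{-L})H(y)H'(x)$ for all $x$ and $y$.

So $H/H'$ varies by a factor of at most $1+2^{-L}$. By (C.1), the same holds for $\lambda_c^*/\lambda_c'$. Both densities integrate to one, so $|\lambda_c^*-\lambda_c'|\le2^{-L}\lambda_c'$. Lemma C.2 bounds $\lambda_c'$. ∎

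### C.4 Proofs of the upper bounds

*Proof of Theorem 1.* Run Algorithm 1 with the representation of $\lambda_c^*$ from Lemma C.2. For $j\ge2$, the conditional probability that $|I|\ge j$ is at most $\sum_{i\ge j}wR^{-i}=2wR^{-j}/\kappa$. The ratio $w/\epsilon^2$ depends only on $\kappa$ and $\Delta$. ∎

*Proof of Theorem 2.* Take $p_0$ and $w$ from Lemma C.2. If $C$ is large enough, each of the conditions $\epsilon\le C^{-r}$ and $k\ge Cr$ implies (B.2). Lemma B.2 then gives $k$-child densities $\lambda_c\ge\kappa/4$ such that, for every past,
$$\chi_c\le\frac4\kappa\,w^2\sigma^{-2r-4}\binom N{r+1}^{-1}.$$
The guides are built from sums and integrals, so they are measurable in the past. Summing over the $2T|\mathcal K|$ cells in Lemma B.1 proves (2).

For the local version, fix $c$ and choose a reference state in each block. At all nodes farther than $2L$ from $o$, set the likelihood to $1$, replace the initial law or kernel by the point mass at the reference state, and set all frozen entries to that state. The resulting density $\lambda_c'$ is local, and Lemma C.2 applies to it. Let $\lambda_c$ be its truncation from Lemma B.2. Then
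$$\chi_c\le\frac8\kappa\Big\{M_c[(\lambda_c'-\lambda_c)^2]+M_c[(\lambda_c^*-\lambda_c')^2]\Big\}.$$
Lemmas B.2 and C.3 bound the two terms, and Lemma B.1 completes the proof. ∎

*Proof of Proposition 3.* Use the construction of Section C.1 with $\epsilon=1$, which needs no assumption on the kernels. Freeze only the cells up to and including $c$. Let $\Gamma$ be the product of the $\gamma_s$ over all pool cells from $c$ onward, and explore from their probes. Let $\mathbf I$ be the set of visited labels in $c$.

Then $\lambda_c^*$ is proportional to $\mathbb E[\Gamma]$, viewed as a function of the entries of $c$. Also $p_0\le\Gamma\le1$, where now $p_0=\kappa^{T|\mathcal K|}$. Write
$$\mathbb E[\Gamma]=p_0+\sum_I\mathbb E[\Gamma-p_0;\ \mathbf I=I].$$
The term indexed by $I$ is a nonnegative function of $\xi^I$. By symmetry it is at most $\mathbb P(|\mathbf I|=|I|)/\binom N{|I|}$.

The count $|\mathbf I|$ is dominated by the size of the forest of Step 3, with $T|\mathcal K|$ roots and $T$ generations. The generating function of this size is a finite composition of functions that are finite and continuous near $1$ and equal to $1$ there. So the size has an exponential moment, and its law does not depend on $N$.

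Thus (B.1) holds with this $p_0$ and with some $w$ and $R\in(1,2]$ that are independent of $N$ and of the past. Condition (B.2) holds for large $k$, and Lemmas B.2 and B.1 give the claim. ∎

## D The lower bound on the ring

*Proof of Theorem 4.* Let $c$ be the pool cell of an even site $v$ at a time $t\le T-1$. Its law $M_c$ is uniform on $\{-1,1\}^N$. A bar denotes the average of a cell over its labels.

**Step 1. The optimal density.** The offspring of $v$ at time $t$ affect only the pool cells $(t+1,v\pm1)$. These two cells affect only their own factors, because no transition depends on an odd site. Given $X_t$, the two factors are independent, with means $1+\frac\epsilon4(\bar X_t^v+\bar X_t^{v\pm2})$. Up to a constant factor, therefore,
$$H(x)=\mathbb E\Big[Y\prod_\pm\Big\{1+\frac\epsilon4\big(\bar x+\bar X_t^{v\pm2}\big)\Big\}\Big].$$
Here $Y>0$ is the product of the other free factors, scaled to have mean one. The joint law of $Y$ and $\bar X_t^{v\pm2}$ does not depend on $x$. Thus $H\le9/4$, and $H$ is a quadratic polynomial in $\bar x$ with leading coefficient $\epsilon^2/16$.

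The likelihood average of the cell is $a=1+\bar\xi/2$, and the mean of $\nu_\xi$ is $m=2-3/(2a)$. We have
$$\nu_\xi^{\otimes N}(\bar x^2)=(1-1/N)m^2+1/N,\qquad am=2a-\frac32,\qquad am^2=4a-6+\frac9{4a}.$$
Substitute these into (C.1), which holds for every $\epsilon$. Since $W\le27/8$ and $N\ge2$,
$$\lambda_c^*=(\text{an affine function of }\bar\xi)+\frac\beta a,\qquad \beta\ge\frac{9\epsilon^2}{64}\cdot\frac12\cdot\frac8{27}=\frac{\epsilon^2}{48}.$$

**Step 2. Fourier coefficients.** Put $n=k+1\ge2$ and let $|J|=n$. From $1/a=\int_0^\infty e^{-s}\prod_ie^{-s\xi^i/(2N)}\,ds$, we get
$$(-1)^nM_c\Big(\frac1a\prod_{i\in J}\xi^i\Big)=\int_0^\infty e^{-s}\sinh^n\!\Big(\frac s{2N}\Big)\cosh^{N-n}\!\Big(\frac s{2N}\Big)\,ds\ge\frac{n!}{(2N)^n}.$$
Affine functions and $k$-child densities are orthogonal to $\prod_{i\in J}\xi^i$. A $k$-child density is also at most $2^k$, because $\Psi_I\le2^{|I|}M_c(\Psi_I)$. Bessel's inequality now gives, for every past and every $k$-child twist,
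$$\chi_c\ge2^{-k}\beta^2\binom Nn\frac{(n!)^2}{(2N)^{2n}}\ge\frac{\epsilon^4}{48^2\,60^{n}}\binom Nn^{-1}.$$
The second inequality uses $\binom Nn n!/N^n\ge e^{-n}$ and $8e^2<60$.

There are $(T-1)d/2$ such cells. Lemma B.1 and the inequality $\log(1+y)\ge y/2$ on $[0,1]$ prove the theorem. ∎

*Twists confined to resampling.* In a pool cell at an odd site, $\lambda_c^*=a/M_c(a)$. If $\lambda_c=1$, then
$$\chi_c=\frac{\operatorname{Var}_{M_c}(a)}{M_c(a)^2}\ge\frac{1-\epsilon^2}{9N}.$$
There are $Td/2$ such cells, so Lemma B.1 gives the bound stated in Section 4.1.

## E The lower bound for the majority model

We first show that a few distinguished children cannot narrow a Gaussian fluctuation.

**Lemma E.1.** *Fix $\rho\in(0,1)$ and $C_1<\infty$. There is an $\eta>0$ with the following property. Let $N\ge1/\eta$, and let $M$ be a product law on $\{-1,1\}^N$ whose means lie in $\{-\rho,\rho\}$. Put*
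$$Y=\frac{\sum_i(\xi^i-M(\xi^i))}{\sqrt{N(1-\rho^2)}}.$$
*If $\ell\le C_1/(1+|Y|)$ is a probability density and $\lambda$ is a $k$-child density with $k\le\eta N$, then $M(|\ell-\lambda|)\ge\eta$.*

*Proof.* Otherwise there is a sequence of examples with $N\to\infty$, $k/N\to0$ and $M(|\ell-\lambda|)\to0$. Since $\ell\le C_1$, the laws of $Y$ under $\ell M$ are tight. Pass to a subsequence along which they converge. Under $M$, the variable $Y$ is asymptotically standard Gaussian. The limit under $\ell M$ is therefore dominated by $C_1(1+|y|)^{-1}\varphi(y)\,dy$, where $\varphi$ is the standard Gaussian density.

The laws of $Y$ under $\lambda M$ have the same limit. Sample $\lambda M$ by Algorithm 1, and split $Y=Y'+Y''$ into its distinguished and ordinary terms. Given $(I,\xi^I)$, the variable $Y''$ is a normalized sum of at least $N-k$ independent bounded centered terms. By the Berry–Esseen theorem it converges to a standard Gaussian, uniformly in the conditioning.

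Hence $Y'=Y-Y''$ is tight, and along a further subsequence it converges to some law $\varsigma$. The limit of $Y$ then has the continuous density $\int\varphi(y-s)\,\varsigma(ds)$. Comparing the two descriptions of the limit gives
$$\int e^{sy-s^2/2}\,\varsigma(ds)\le\frac{C_1}{1+|y|}\qquad\text{for all }y.$$
The left sides at $y$ and $-y$ sum to at least $2\int e^{-s^2/2}\varsigma(ds)>0$. Letting $y\to\infty$ gives a contradiction. ∎

*Proof of Theorem 5.* Steps 1–4 show that the long-run optimal law spends a positive fraction of its time within $O(N^{-1/2})$ of the unstable point. Steps 5 and 6 apply Lemma E.1 at those times. All constants are independent of $N$ and $T$ unless stated otherwise, and $N$ is taken large.

**Step 1. A scalar chain.** Let $m_t^v$ be the mean of the pool cell $(t,v)$. Put $\mu_0=0$ and
$$\mu_t=\tfrac12\big(m_t^1+m_t^2+m_t^3-m_t^1m_t^2m_t^3\big),\qquad G_t=(1+\rho m_t^4)(1-\rho m_t^5)\le4.$$
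Then $\widehat Z^B=\prod_tG_t$. Given the history through $Z_t$, the majorities of the $N$ resampled rows are independent spins with mean $\mu_t$. So $(\mu_t)$ is a Markov chain.

Write $\mathbb P_\mu$ for the law of these majorities and of the next pool when the current value is $\mu$. Write $(G,\mu')$ for the next values, and define
$$\mathcal L\phi(\mu)=\mathbb E_\mu[G\,\phi(\mu')].$$
On the finite set $\mathcal S_N$ of possible values of $\mu'$, the matrix $\mathcal L$ is strictly positive. By the Perron–Frobenius theorem, there are $\Lambda>0$, a positive function $h$ and a positive probability vector $\zeta$ with $\mathcal Lh=\Lambda h$ and $\zeta\mathcal L=\Lambda\zeta$. Let $D_x=\{\mu:\sqrt N|\mu|\le x\}$.

**Step 2. A lower bound on $\Lambda$.** Suppose that $\sqrt N\mu\to x\in[-1,1]$. Under $\mathbb P_\mu$, we then have $G\to1$ in probability, and $\sqrt N\mu'$ converges to a Gaussian law with mean $3\rho x/2$ and variance $(3+6\rho^2)/4$.

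Let $2\alpha$ be the least mass given to $[-1,1]$ by a Gaussian law with mean in $[-3/2,3/2]$ and variance in $[3/4,9/4]$. This constant is positive and does not depend on $\rho$. For large $N$ we have $\mathcal L1_{D_1}\ge\alpha$ on $D_1$. In particular, $D_1$ meets $\mathcal S_N$. Integrating against $\zeta$ gives $\Lambda\ge\alpha$.

**Step 3. A drift inequality.** Put $F(\mu)=\rho(3-\rho^2\mu^2)/2$, so that $F\ge\rho$ and the deterministic block recursion is $\mu\mapsto\mu F(\mu)$. Fix an integer $p\ge16/\alpha$. At $\rho=1$, with $y=1-\mu^2$,
$$(1-\rho^4\mu^2)F(\mu)^{-p}=y(1+y/2)^{-p}\le2/p\le\alpha/8.$$
By continuity, we can fix $\rho<1$ so that the left side is at most $\alpha/4$ for all $\mu\in[-1,1]$.

Let $\mathcal V(\mu)=(1+\sqrt N|\mu|)^{-p}$ and $x=\sqrt N|\mu|$. By Hoeffding's inequality, outside an event of probability $10e^{-x/2}$, all five pool means are within $|\mu|/\sqrt x$ of $\rho\mu$. In that case
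$$|\mu'|\ge|\mu|\big(F(\mu)-3/\sqrt x\big),\qquad G\le1-\rho^4\mu^2+4/\sqrt x.$$
For large $x$ it follows that
$$\frac{\mathcal L\mathcal V(\mu)}{\mathcal V(\mu)}\le\Big(1-\rho^4\mu^2+\frac4{\sqrt x}\Big)\Big(\frac{1+1/x}{F(\mu)-3/\sqrt x}\Big)^p+40e^{-x/2}(1+x)^p.$$
The right side is at most $\alpha/2$ once $x$ exceeds a constant $x_0$. With $D=D_{x_0}$, we obtain
$$\mathcal L\mathcal V\le\tfrac\alpha2\mathcal V+4\cdot1_D.\tag{E.1}$$

**Step 4. The eigenfunction.** Normalize $h$ so that $\max_{\mathcal S_N}h/\mathcal V=1$, and let $\mu_*$ be a maximizer. Then
$$\alpha\mathcal V(\mu_*)\le\Lambda h(\mu_*)=\mathcal Lh(\mu_*)\le\mathcal L\mathcal V(\mu_*).$$
By (E.1), $\mu_*\in D$. Hence $h(\mu_*)\ge(1+x_0)^{-p}$.

For $\mu\in D\cap\mathcal S_N$ and large $N$,
$$\mathbb E_\mu\Big[\Big(\frac{d\mathbb P_{\mu_*}}{d\mathbb P_\mu}\Big)^2\Big]=\Big(1+\frac{(\mu_*-\mu)^2}{1-\mu^2}\Big)^N\le e^{8x_0^2}.$$
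The Cauchy–Schwarz inequality and the bound $Gh(\mu')\le4$ give $(\Lambda h(\mu_*))^2\le4e^{8x_0^2}\Lambda h(\mu)$. So $h\ge\theta_1$ on $D\cap\mathcal S_N$, for a constant $\theta_1>0$.

Integrating (E.1) against $\zeta$ gives $\zeta(D)\ge\alpha\zeta(\mathcal V)/8\ge\alpha\zeta(h)/8$. The probability vector $\pi=h\zeta/\zeta(h)$ therefore satisfies
$$\pi(D)\ge\theta_2:=\alpha\theta_1/8.$$

**Step 5. Passage to relative entropy.** Let $\mathbb P_h$ be the probability law proportional to $h(\mu_T)\,\mathbb P_*$, and let $\ell_c$ be its cell densities. Under $\mathbb P_h$, each step of the chain has density $Gh(\mu')/\mathcal Lh(\mu)$ relative to $\mathbb P_\mu$. The resulting transition matrix is positive, does not depend on $T$, and has stationary law $\pi$.

We have $d\mathbb P_h/d\mathbb P_*\le C_N:=\max h/\min h$, which depends on $N$ but not on $T$. For every twist $\mathbb Q$, Jensen's inequality and the chain rule for relative entropy give
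$$\Upsilon(\mathbb Q)+2\log C_N\ge\log\mathbb E_h\frac{d\mathbb P_h}{d\mathbb Q}\ge\sum_c\mathbb E_h\,M_c\Big(\ell_c\log\frac{\ell_c}{\lambda_c}\Big).$$
By Pinsker's inequality,
$$\Upsilon(\mathbb Q)+2\log C_N\ge\frac12\sum_c\mathbb E_h\big[M_c(|\ell_c-\lambda_c|)^2\big].\tag{E.2}$$

**Step 6. One cell per time step.** Fix $t\ge2$, and let $c$ be the last of the pool cells $(t,1)$, $(t,2)$, $(t,3)$. By symmetry, assume that it is $(t,3)$. Given $X_{t-1}$, the five pool cells are independent, and $G_t$ involves only sites 4 and 5. Hence
$$\ell_c=h(\mu_t)/\bar h,\qquad \bar h=M_c[h(\mu_t)]\le1.$$

Put $\theta_3=\alpha\theta_1/16$, and consider the $\mathcal F_{c-}$-measurable event
$$\Omega_t=\{|m_t^1|\le\tfrac12,\ \bar h\ge\theta_3\}.$$
For $\mu\in D\cap\mathcal S_N$ and large $N$,
$$\mathbb P_h(\Omega_t^{\mathsf c}\mid\mu_{t-1}=\mu)\le\frac{4\,\mathbb E_\mu[\bar h;\Omega_t^{\mathsf c}]}{\Lambda h(\mu)}\le\frac{4\{\theta_3+\mathbb P_\mu(|m^1|>\frac12)\}}{\alpha\theta_1}\le\frac12.$$
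The law of $\mu_{t-1}$ under $\mathbb P_h$ converges to $\pi$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t=2}^T\mathbb P_h(\Omega_t)\ge\frac{\theta_2}2.\tag{E.3}$$

Under $M_c$, the entries of $c$ have means $\pm\rho$. Define $Y$ as in Lemma E.1. Then $\sqrt N\mu_t=y_0+\tau Y$, where $y_0$ is $\mathcal F_{c-}$-measurable and
$$\tau=\tfrac12(1-m_t^1m_t^2)\sqrt{1-\rho^2}.$$
On $\Omega_t$ we have $\frac14\sqrt{1-\rho^2}\le\tau\le1$. The bound $h\le\mathcal V$ and Chebyshev's inequality give, on $\Omega_t$,
$$\theta_3\le\bar h\le M_c\big[(1+|y_0+\tau Y|)^{-1}\big]\le\frac4{y_0^2}+\frac2{|y_0|}.$$
So $|y_0|$ is bounded by a constant on $\Omega_t$. Consequently, for a constant $C_1$,
$$\ell_c\le\frac{1}{\theta_3(1+|y_0+\tau Y|)}\le\frac{C_1}{1+|Y|}\qquad\text{on }\Omega_t.$$

Lemma E.1 now gives $M_c(|\ell_c-\lambda_c|)\ge\eta$ on $\Omega_t$, for every $k$-child twist with $k\le\eta N$. Neither $\Omega_t$ nor $\mathbb P_h$ depends on the twist. We may therefore take the infimum over twists in (E.2), and (E.3) gives
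$$\liminf_{T\to\infty}\frac{\Upsilon_k}T\ge\frac{\eta^2\theta_2}4.$$
The theorem follows with $\theta=\min(\eta,\ \eta^2\theta_2/4)$. ∎
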